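# Exact Empirical Risk Minimization for Linear Classifiers in Fixed Dimension: Expected Time $N^{p/2+o(1)}$ under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much easier empirical risk minimization (ERM) becomes when the training set is an i.i.d. sample rather than an arbitrary list. For linear classifiers with the zero–one loss in a fixed dimension $p\ge2$, the classical algorithms find an exact minimizer on $N$ points in time $O(N^p)$. We give an adaptive sample size method that finds an exact global minimizer with high probability, in expected time $N^{p/2+o(1)}$ under every data distribution. In the plane this is almost linear, although the worst-case problem is 3SUM-hard. For $p\geq3$, a smaller exponent, even for reaching only statistical accuracy, would break the $O(n^p)$ bound for affine degeneracy testing. The main tool is a localization theorem for binary losses of finite VC dimension. With no condition on the population risk, hypotheses within $\gamma\ge1$ mistakes of the empirical optimum typically differ on only $\gamma^2$ samples, up to factors polynomial in the VC dimension and $\log N$. For linear classifiers in a parameter box, with an infinitely differentiable risk and disagreement probability comparable to parameter distance, the same tool gives expected time $O(N^{1+\varepsilon})$ in every fixed dimension.

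## 1 Introduction

An empirical risk is a finite sum whose terms are independent draws from one distribution. Statistical analysis depends on this fact, while most optimization algorithms ignore it. Adaptive sample size methods use it to save computation: they solve the problem on a small sample and refine the solution as the sample grows.

Mokhtari et al. [2019] brought this approach to nonconvex losses. They assume a smooth loss and a strongly Morse population risk. Uniform convergence [Mei et al., 2018] then transfers curvature from the population to the sample. From a warm start, a number of passes independent of $N$ reaches a local minimum to statistical accuracy. Since the saving rests on a favorable population landscape, a basic question remains open. *Does independent sampling by itself make nonconvex ERM cheaper than finite-sum minimization?*

We answer this question for linear classification with the zero–one loss, and we ask for the exact global minimizer. The problem is NP-hard when the dimension $p$ is part of the input [Johnson and Preparata, 1978]. For fixed $p$, traversing a hyperplane arrangement solves it in time $O(N^p)$ [Edelsbrunner et al., 1986, Dobkin et al., 1996]. Faster exact methods exist when the best classifier makes few mistakes [Chan, 2005], but they lose their advantage under a constant rate of label noise. Additive error $\varepsilon$ costs $\tilde O(N+\varepsilon^{-p})$ [Matheny and Phillips, 2021]. This is $\tilde O(N^{p/2})$ at the statistical accuracy $\varepsilon=N^{-1/2}$, and $\tilde O(N^p)$ at the accuracy needed for exactness. To our knowledge, no exact algorithm with exponent below $p$ was known for general i.i.d. data.

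We show that exact minimization takes expected time $N^{p/2+o(1)}$ under every distribution. Thus sampling halves the classical exponent, and the exact solution costs essentially as much as the known method for statistical accuracy. A reduction shows that further progress on the exponent would also improve the worst case.

A transfer of curvature cannot prove this. The population risk may be flat, and for nonsmooth losses even a benign population landscape need not carry over to the sample [Wang et al., 2026]. Instead, we show that sampling noise makes the empirical risk grow away from its minimizer. Up to logarithmic factors, changing the loss on $k$ samples typically costs at least $\sqrt k$ additional mistakes.

This result is related to the isolation lemma [Mulmuley et al., 1987] and to winner gaps in smoothed analysis [Beier and Vöcking, 2006]. Those results perturb the weights and separate the best solution from the second best, losing a factor polynomial in the number of weights. Uniqueness of the maximizer of a Gaussian process [Kim and Pollard, 1990] is a qualitative analogue. Our bound uses only sampling noise and holds at every distance scale. For fixed VC dimension it loses only logarithmic factors.

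The algorithm combines this bound with known geometric ideas: hierarchical cuttings [Chazelle, 1993], shallow cuttings [Matoušek, 1992], and subsampling at a rate that depends on the level of the hierarchy [Matheny and Phillips, 2021].

**Outline.** Section 2 states the problem and two standard tools. Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 gives the reduction and compares running times. Section 6 concludes, and Section 7 contains the proofs.

**Notation.** We write $Pf=\int f\,dP$. The letter $C$ denotes an absolute constant that may change between occurrences, and $C_p$ denotes one that depends only on $p$. In statements about linear classifiers, $p$ is fixed and asymptotic notation may depend on it. The notation $\tilde O$ hides logarithmic factors. Time is measured on a real RAM that can draw uniform random numbers.

## 2 Preliminaries

Let $z_1,\dots,z_N$, with $N\ge3$, be independent samples from a distribution $P$. For a loss $\ell$ and a parameter $w\in\mathcal W$, define

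$$R(w)=P\ell(w,\cdot),\qquad L(w)=\sum_{i=1}^N\ell(w,z_i),\qquad L^*=\min_{w\in\mathcal W}L(w).$$

The empirical risk is $R_N=L/N$. We call $w$ a *$\gamma$-minimizer* if $L(w)\le L^*+\gamma$.

**Assumption 1.** *The loss takes values in $\{0,1\}$. The class $\{\ell(w,\cdot):w\in\mathcal W\}$ has VC dimension at most $v$, where $v\ge1$, and satisfies the usual measurability conditions.*

We use the empirical and population pseudometrics

$$H(w,w')=\#\{i:\ell(w,z_i)\ne\ell(w',z_i)\},\qquad d(w,w')=\mathbb E\,H(w,w').$$

**Lemma 1.** *There are absolute constants $C_0\ge3$ and $C_1$ such that, under Assumption 1, the following hold for every $V\ge C_0v\log N$.*

*(a) At most $e^V$ loss patterns occur on any $N$ samples. There is a nonrandom set $\mathcal G\subset\mathcal W$ with $|\mathcal G|\le e^V$ such that every $w$ is within $d$-distance $1$ of $\mathcal G$.*

*(b) On an event $\mathcal T$ of probability at least $1-e^{-2V}$, all $w,w'$ satisfy*

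$$\big|L(w)-L(w')-N(R(w)-R(w'))\big|+\big|H(w,w')-d(w,w')\big|\le C_1\Big(\sqrt{V d(w,w')}+V\Big).\tag{1}$$

Part (a) is Sauer's lemma together with the packing bound of Haussler [1995]. Part (b) is the relative deviation inequality of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1], applied to the sets $\{z:\ell(w,z)=1,\ \ell(w',z)=0\}$. In particular, $H\le2d+CV$ and $d\le2H+CV$ on $\mathcal T$.

Our algorithms concern the linear zero–one loss

$$\ell(w,z)=\mathbf 1\{\langle w,z\rangle\le0\},\qquad w,z\in\mathbb R^{p+1}.\tag{2}$$

A feature vector $x\in\mathbb R^p$ with label $y=\pm1$ corresponds to $z=y(x,1)$. Assumption 1 holds with $v=p+1$.

The second tool is geometric. To *subdivide* an open $p$-simplex by a set of hyperplanes, cut it into open polytopes and take the open $p$-simplices of their barycentric subdivisions.

**Lemma 2** (Clarkson and Shor [1989]). *A subdivision by at most $m$ hyperplanes, $m\ge2$, has $O(m^p)$ simplices and can be computed in time $m^{O(1)}$. For $\lambda\ge1$, the number of its simplices separated from a given one by at most $\lambda$ of the hyperplanes is $O(m^{\lfloor p/2\rfloor}\lambda^{\lceil p/2\rceil})$.*

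The published bound counts vertices in general position. Section 7.2 derives the form above, which allows repeated and degenerate data.

## 3 An Adaptive Sample Size Scheme for Exact Minimization

The loss (2) is invariant under positive scaling of $w$, so we search the sphere $\|w\|_1=1$. The algorithm maintains a forest of open simplices, called *cells*. The roots, at level $0$, are the $2^{p+1}$ open facets of the sphere. We write $w_\sigma$ for the barycenter of a cell $\sigma$.

Sample $i$ is *active* on $\sigma$ if its loss is not constant there. Equivalently, $\langle\cdot,z_i\rangle$ is positive at one vertex of $\sigma$ and negative at another. Only active samples matter when two points of $\sigma$ are compared.

Set

$$r=\Big\lceil e^{\sqrt{\log N\log\log N}}\Big\rceil,\quad n_j=\frac N{r^{j}},\quad J=\min\{j:n_j<1\},\quad B=C_p\log N,\quad\Lambda=16J^2B,$$

with $C_p$ sufficiently large. A level-$j$ cell will have at most $n_j$ active samples. Stage $t$ estimates $L$ to accuracy $n_t$, using the sampling rates

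$$q_t=\min\Big\{1,\frac{\Lambda}{n_t}\Big\},\qquad q_{t,j}=\min\Big\{1,\frac{\Lambda n_j}{n_t^2}\Big\}\quad(0\le j<t).$$

The rate used in a given cell grows by a factor $r^2$ per stage, until the cell is discarded or uses all its active samples.

---

**Algorithm 1** Adaptive sample size search

1. Draw independent uniform priorities $U_1,\dots,U_N\in[0,1]$. For each root set $\hat L(\sigma)=L(w_\sigma)$.
2. **For** $t=1,\dots,J$:
   - **Enlarge the samples.** For every current cell $\sigma$ of level $j<t$, form $S(\sigma)=\{i\text{ active on }\sigma:U_i\le q_{t,j}\}$.
   - **Subdivide.** Subdivide every current level-$(t-1)$ cell $\sigma$ by the hyperplanes $z_i^\perp$ with $i\in S(\sigma)$ and $U_i\le q_t$. The resulting simplices are its children.
   - **Estimate.** From the roots down, for each child $\sigma'$ of a level-$j$ cell $\sigma$, set
   $$\hat L(\sigma')=\hat L(\sigma)+\frac1{q_{t,j}}\sum_{i\in S(\sigma)}\big(\ell(w_{\sigma'},z_i)-\ell(w_\sigma,z_i)\big).\tag{3}$$
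   - **Prune.** Keep the level-$t$ cells whose estimate is within $3n_t$ of the smallest level-$t$ estimate, together with their ancestors. Delete all other cells.
3. Return the barycenter of a level-$J$ cell with the smallest estimate.

---

The rate $q_{t,j}$ is nonincreasing in $j$, so the list of a child is obtained by filtering the list of its parent. Also $q_t\le q_{t,t-1}$, so the subdivision uses every active sample of priority at most $q_t$.

We run an $O(N^{p+1})$ exhaustive search in parallel and return the first answer produced. This bounds the time spent when the priorities are atypical.

## 4 Main Results

Algorithm 1 is fast when few cells survive pruning. We first bound how widely the approximate minimizers can be spread, and then derive running times.

### 4.1 Localization without a landscape assumption

Let $M(\gamma,\rho)$ be the largest number of $\gamma$-minimizers whose pairwise $H$-distances all exceed $\rho$. The $\gamma$-minimizers can be covered by $M(\gamma,\rho)$ balls of $H$-radius $\rho$.

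**Theorem 1.** *Suppose Assumption 1 holds and $V\ge C_0v\log N$. For every distribution $P$, every $\gamma\ge0$ and every $\delta\in(0,1]$,*

$$\mathbb E\,M(\gamma,\rho)\le1+\delta\qquad\text{whenever}\qquad\rho\ge\frac{CV^5(\gamma+V)^2}{\delta^2}.\tag{4}$$

*Consequently, with probability at least $1-\delta$, every empirical minimizer $\hat w$ and every $w\in\mathcal W$ satisfy*

$$L(w)-L(\hat w)\ \ge\ \frac{\delta}{CV^{7/2}}\sqrt{H(w,\hat w)}-V.\tag{5}$$

The square root cannot be improved. Take two classifiers that differ on a region of probability $k/N$ where the labels are fair coins. Their distance is typically about $k$, and their losses typically differ by $O(\sqrt k)$.

The proof has three steps. First, we assign to each hypothesis a slightly altered distribution that favors it against every competitor. Second, we arrange that among any two distant hypotheses of similar risk, at least one gains substantially against the other. Distant hypotheses then cannot both display their gains on the same training set. Third, a change of measure turns this disjointness into a bound on the expected number of approximate minimizers.

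### 4.2 Arbitrary distributions

**Theorem 2.** *Fix $p\ge2$ and consider the loss (2) on $\mathcal W=\mathbb R^{p+1}$. On every input, Algorithm 1 returns an exact global minimizer of $R_N$ with probability at least $1-N^{-p-1}$. If the samples are i.i.d. from any distribution $P$, its expected running time is at most*

$$N^{p/2}\exp\Big(C_p\sqrt{\log N\log\log N}\Big)=N^{p/2+o(1)}.$$

The algorithm does not know $P$, and the bound is uniform in $P$. The distribution may have atoms, may depend on $N$, and may have arbitrary label noise.

### 4.3 Smooth population risks

Smoothness of the population risk lowers the exponent further. We now restrict (2) to parameters $w=(u,1)$ with $u\in[0,1]^p$, and identify $w$ with $u$. Any other box reduces to this one by a linear change of the data.

**Assumption 2.** *There are constants $c_1,c_2>0$ and an integer $s\ge2$ such that $R$ is $s$ times continuously differentiable on the box and*

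$$c_1\|u-u'\|\le P\{z:\ell(u,z)\ne\ell(u',z)\}\le c_2\|u-u'\|.$$

One example is the maximum score problem [Manski, 1975] with one slope normalized to one, standard Gaussian features, and a conditional label probability with bounded derivatives of all orders. The assumption allows $R$ to be constant or to have degenerate minima.

**Theorem 3.** *Suppose Assumption 2 holds, and that $c_2$ and bounds on the derivatives of $R$ are given. Then an exact minimizer of $R_N$ over the box can be computed with probability at least $1-1/N$ in expected time*

$$O\big(N^{1+p/(2s-1)}\big).$$

*If also $R(u)-R(u^*)\ge c_3\|u-u^*\|^2$ on the box, for some $u^*$ in the box and some $c_3>0$, then expected time $\tilde O(N)$ suffices. The implied constants depend on $p$, $s$, the $c_i$ and the derivative bounds.*

In particular, if Assumption 2 holds for every $s$, the expected time is $O(N^{1+\varepsilon})$ for every $\varepsilon>0$.

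## 5 Complexity Comparison

A sample of size $N$ can encode an arbitrary instance of size about $\sqrt N$. The next theorem uses this observation, together with a standard type of reduction from degeneracy testing.

**Theorem 4.** *Fix $p\ge2$ and $c\ge1$. Suppose an algorithm for the loss (2) runs in expected time $O(N^c)$ uniformly over $P$, and returns $w$ with $R_N(w)\le\min R_N+N^{-1/2}$ with probability at least $3/4$. Then each of the following problems can be solved with probability at least $2/3$ in expected time $O(n^{2c})$:*

*(a) exact minimization of the loss (2) on $n$ arbitrary samples;*

*(b) deciding whether some $p+1$ of $n$ given points of $\mathbb Z^p$ lie on a common hyperplane.*

Problem (b) is affine degeneracy testing. We know of no algorithm for it with exponent below $p$. With real inputs it requires $\Omega(n^p)$ sidedness queries [Erickson and Seidel, 1995], and for $p=2$ it is 3SUM-hard [Gajentaan and Overmars, 1995].

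For $p\ge3$, the exponent in Theorem 2 is therefore optimal unless (b) can be solved in randomized time $O(n^{p-\varepsilon})$ for some $\varepsilon>0$. This is a conditional lower bound. For $p=2$, the running time is already almost linear in the input size.

| Method | Data | Output | Time |
|---|---|---|---|
| Arrangement traversal | arbitrary | exact | $O(N^p)$ |
| Matheny and Phillips [2021] | arbitrary | error $N^{-1/2}$ | $\tilde O(N^{p/2})$ |
| Theorem 2 | i.i.d., any $P$ | exact | $N^{p/2+o(1)}$ expected |
| Theorem 3 | i.i.d., Assumption 2 | exact on the box | $O(N^{1+p/(2s-1)})$ expected |

Table 1: Cost of minimizing the linear zero–one loss in fixed dimension $p\ge2$.

The results of Mokhtari et al. [2019] concern a different regime and are not implied by ours. They treat smooth losses and local minima, and so avoid the exponential dependence on $p$ that our bounds have.

## 6 Conclusions

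For binary losses of finite VC dimension, sampling noise localizes the approximate empirical minimizers under every distribution. For linear classifiers in fixed dimension, an adaptive sample size scheme uses this fact to find the exact global minimizer with half the classical exponent. Our localization proof uses the binary range of the loss in an essential way. We leave open whether a similar distribution-free saving holds for real-valued losses, such as those of $k$-means or ReLU regression.

## 7 Supplementary Material

### 7.1 Proof of Theorem 1

We prove (4) with $1+31\delta$ in place of $1+\delta$, which suffices after rescaling $\delta$. If $\delta<1/N$, then $\rho>N$ and $M=1$. We may therefore assume $\delta\ge1/N\ge e^{-V}$.

Let $\mathcal G$ and $\mathcal T$ be as in Lemma 1. Write $\ell_g=\ell(g,\cdot)$ and $D_{gh}=\{z:\ell_g(z)\ne\ell_h(z)\}$, so that $d(g,h)=NP(D_{gh})$. Set

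$$\gamma'=\gamma+C_2V,\qquad K=\Big(\frac{C_3V^2(\gamma'+V)}{\delta}\Big)^2,\qquad\tau=\frac{\delta}{8V^2},$$

where $C_2$ and $C_3$ are large absolute constants. Call a pair $g,h$ *comparable* if $N|R(g)-R(h)|\le d(g,h)/2$.

The first lemma constructs the directions in which we alter $P$. It uses the exponential mechanism [McSherry and Talwar, 2007]. It can be viewed as a fractional, multiscale analogue of orienting the one-inclusion graph [Haussler et al., 1994].

**Lemma 3.** *There are functions $a_g\ge0$, for $g\in\mathcal G$, such that*

$$P[a_g\ell_g]=P[a_g(1-\ell_g)],\qquad\|a_g\|_\infty\le\frac{18V}{\sqrt K},\qquad NPa_g^2\le60V^3,\tag{6}$$

*and every comparable pair with $d(g,h)\ge K$ satisfies*

$$N\int_{D_{gh}}(a_g+a_h)\,dP\ge e^{-4}\sqrt K.\tag{7}$$

*Proof.* Let $k$ range over the scales $K,2K,4K,\dots$ that do not exceed $N$. There are at most $V$ of them. Define a probability distribution on $\mathcal G$ and a function of $z$ by

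$$\pi_{g,k}(f)=\frac{e^{-d(g,f)/k}}{Z_{g,k}},\qquad\alpha_{g,k}(z)=\pi_{g,k}\{f:\ell_f(z)\ne\ell_g(z)\}.$$

The entropy of $\pi_{g,k}$ equals $\log Z_{g,k}+k^{-1}\sum_f\pi_{g,k}(f)d(g,f)$, and it is at most $V$. Since $Z_{g,k}\ge1$,

$$NP\alpha_{g,k}=\sum_f\pi_{g,k}(f)\,d(g,f)\le kV.$$

If $d(g,h)\le2k$, the triangle inequality gives $\pi_{g,k}\ge e^{-4}\pi_{h,k}$. At a point of $D_{gh}$, every $f$ disagrees with exactly one of $g$ and $h$. Hence

$$\alpha_{g,k}+\alpha_{h,k}\ge e^{-4}\quad\text{on }D_{gh}.\tag{8}$$

Next we balance these functions. If $\min\{R(g),1-R(g)\}<k/(4N)$, put $\beta_{g,k}=0$. Otherwise, consider the integrals of $\alpha_{g,k}$ over $\{\ell_g=0\}$ and over $\{\ell_g=1\}$. Add a nonnegative constant to $\alpha_{g,k}$ on the set with the smaller integral so that the two become equal, and call the result $\beta_{g,k}$. The constant is at most $(kV/N)/(k/(4N))=4V$. In both cases

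$$0\le\beta_{g,k}\le5V,\qquad NP\beta_{g,k}\le2kV.$$

Put $a_g=\sum_k\beta_{g,k}/\sqrt k$. The first two claims in (6) follow directly. For the third, use $NP[\beta_{g,k}\beta_{g,k'}]\le10V^2\min\{k,k'\}$ to obtain

$$NPa_g^2\le10V^2\sum_{k,k'}\sqrt{\frac{\min\{k,k'\}}{\max\{k,k'\}}}\le60V^3.$$

Finally, let $g,h$ be comparable with $d(g,h)\ge K$, and choose the scale with $k\le d(g,h)<2k$. The probabilities of $\{\ell_g=1,\ell_h=0\}$ and $\{\ell_g=0,\ell_h=1\}$ sum to $d(g,h)/N$ and differ by at most half that amount. Each is therefore at least $k/(4N)$. Thus $\beta_{g,k}\ge\alpha_{g,k}$ and $\beta_{h,k}\ge\alpha_{h,k}$. By (8), the left side of (7) is at least $e^{-4}d(g,h)/\sqrt k\ge e^{-4}\sqrt K$. ∎

**Lemma 4.** *Let $\mathcal H\subset\mathcal G$ be a nonrandom nonempty set, partitioned into clusters so that points in different clusters have $d$-distance at least $K$. Let $X$ be the number of clusters containing a point $g$ with $L(g)\le\min_{\mathcal H}L+\gamma'$. Then $\mathbb EX\le1+15\delta$.*

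*Proof.* Fix an order on $\mathcal H$. Call $g$ a *leader* if it is the first minimizer of $L$ in its cluster. Put $m_g(h)=\tau N\int_{D_{gh}}a_g\,dP$, and define the following sets of training samples:

$$\begin{aligned}
A_g&=\{g\text{ is a leader, and }L(h)-L(g)\ge-\gamma'\text{ for all }h\in\mathcal H\},\\
B_g&=\{g\text{ is a leader, and }L(h)-L(g)\ge\tfrac12m_g(h)-\gamma'-6V\text{ for all }h\in\mathcal H\}.
\end{aligned}$$

Then $\mathbb EX=\sum_gP^N(A_g)$.

*Step 1: altering the distribution in favor of $g$.* Let $\psi_g=a_g(1-2\ell_g)$. By (6), $P\psi_g=0$ and $\tau\|\psi_g\|_\infty\le1$. Thus $Q_g=(1+\tau\psi_g)P$ is a probability distribution.

Couple $z\sim P$ with $z'\sim Q_g$ as follows. If $\ell_g(z)=1$, then with probability $\tau a_g(z)$ draw $z'$ from the distribution proportional to $a_g(1-\ell_g)P$. In all other cases put $z'=z$. The first identity in (6) shows that $z'$ has law $Q_g$.

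A replacement changes $\ell_h-\ell_g$ by

$$\ell_h(z')+1-\ell_h(z)=\mathbf 1_{D_{gh}}(z')+\mathbf 1_{D_{gh}}(z)\in[0,2].$$

Apply the coupling independently to all $N$ samples. Then $L(h)-L(g)$ increases by a sum $Y_h$ of independent $[0,2]$-valued variables, and $\mathbb EY_h=m_g(h)$. Since every $Y_h$ is nonnegative, $g$ remains a leader if it was one.

The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb Ee^{-Y_h/2}\le e^{-m_g(h)/4}$. Markov's inequality then yields $\Pr\{Y_h<m_g(h)/2-6V\}\le e^{-3V}$. A union bound over $h$ gives

$$P^N(A_g)\le Q_g^N(B_g)+e^{-2V}.\tag{9}$$

*Step 2: the sets $B_g\cap\mathcal T$ are disjoint.* Suppose a training set lies in $B_g\cap B_h\cap\mathcal T$ with $g\ne h$. Each cluster has one leader, so $d(g,h)\ge K$. The two defining inequalities give $|L(g)-L(h)|\le\gamma'+6V$. By (1) and the choice of $K$,

$$N|R(g)-R(h)|\le\gamma'+6V+C_1\Big(\sqrt{Vd(g,h)}+V\Big)\le\tfrac12d(g,h).$$

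The pair is therefore comparable. Adding the two defining inequalities and using (7), we get

$$0\ge\tfrac12\tau e^{-4}\sqrt K-2\gamma'-12V=\frac{C_3}{16e^4}(\gamma'+V)-2\gamma'-12V.$$

This is false for large $C_3$. It follows that

$$\sum_gP^N(B_g)\le1+e^Ve^{-2V}\le1+\delta.\tag{10}$$

*Step 3: change of measure.* Let $b=V/\delta>1$. By (6), $b\tau\|\psi_g\|_\infty\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we have

$$P(1+\tau\psi_g)^b\le Pe^{b\tau\psi_g}\le1+b^2\tau^2Pa_g^2.$$

The likelihood ratio $dQ_g^N/dP^N$ therefore has $L^b(P^N)$ norm at most $\exp(60b\tau^2V^3)\le e^\delta$. Two applications of Hölder's inequality, followed by (10), give

$$\sum_gQ_g^N(B_g)\le e^\delta\sum_gP^N(B_g)^{1-1/b}\le e^\delta|\mathcal H|^{1/b}\Big(\sum_gP^N(B_g)\Big)^{1-1/b}\le e^{2\delta}(1+\delta).$$

Together with (9), this shows $\mathbb EX\le e^{2\delta}(1+\delta)+\delta\le1+15\delta$. ∎

To obtain separated clusters, we use the random shifts of Miller et al. [2013].

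**Lemma 5.** *There is a random set $\mathcal H\subset\mathcal G$, partitioned into clusters and independent of the data, with the following properties. Each point of $\mathcal G$ belongs to $\mathcal H$ with probability at least $3/4$. Different clusters are at $d$-distance at least $K$. Each cluster has $d$-diameter at most $16K(V+3)$.*

*Proof.* Draw independent exponential variables $\xi_g$ of mean $8K$. The score of $g$ at $h$ is $\xi_g-d(g,h)$. Put $h$ in the cluster indexed by $g$ if this score exceeds every other score at $h$ by more than $K$. If there is no such $g$, discard $h$.

Condition on all the variables except $\xi_g$. By memorylessness, the probability that $g$ wins at $h$ by more than $K$ is at least $e^{-1/8}$ times the probability that it wins. Summing over $g$ shows that $h$ is kept with probability at least $e^{-1/8}\ge7/8$.

If $h$ and $h'$ lie in different clusters, adding their two winning inequalities gives $2d(h,h')>2K$. If $g$ wins at $h$, then $\xi_g-d(g,h)\ge\xi_h\ge0$, so $d(g,h)\le\xi_g$. Finally, discard all points if $\max_g\xi_g>8K(V+3)$. This event has probability at most $e^{-3}<1/8$. ∎

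We can now prove (4). Fix a training set in $\mathcal T$. Choose $\gamma$-minimizers $w_1,\dots,w_M$ with pairwise $H$-distances greater than $\rho$, where $M=M(\gamma,\rho)$. Choose $g_i\in\mathcal G$ with $d(w_i,g_i)\le1$.

Since $H\le2d+CV$, each $g_i$ is a $\gamma'$-minimizer. For the same reason, $d(g_i,g_j)>16K(V+3)$ for $i\ne j$, provided the constant in (4) is large enough. Hence those $g_i$ that belong to the random set $\mathcal H$ lie in different clusters, and $X$ counts all of these clusters.

Put $X=0$ when $\mathcal H$ is empty. Averaging over the clustering gives

$$\mathbb E_\xi(X-1)_+\ge\sum_{i=2}^M\Pr\nolimits_\xi\{g_1,g_i\in\mathcal H\}\ge\frac{M-1}2.$$

For every fixed nonempty $\mathcal H$ we have $X\ge1$, so Lemma 4 gives $\mathbb E(X-1)_+\le15\delta$. Outside $\mathcal T$ we use $M\le e^V$. Therefore

$$\mathbb E(M-1)\le30\delta+e^{-V}\le31\delta,$$

which proves (4).

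For (5), apply (4) with $\delta/V$ in place of $\delta$ to each $\gamma=2^iV$, where $0\le i\le\lfloor\log_2N\rfloor$. By Markov's inequality and a union bound, all the corresponding packing numbers equal one with probability at least $1-\delta$. Given $w$, take the smallest of these $\gamma$ that is at least $L(w)-L^*$. Then

$$H(w,\hat w)\le CV^7\big(L(w)-L^*+V\big)^2/\delta^2,$$

which rearranges to (5). ∎

### 7.2 Proof of Lemma 2

Add the facet hyperplanes of the simplex to the arrangement, and fix a reference point in the given simplex of the subdivision. Suppose first that every vertex lies on exactly $p$ hyperplanes. The Clarkson–Shor bound states that $O(m^{\lfloor p/2\rfloor}\lambda^{\lceil p/2\rceil})$ vertices are strictly separated from the reference point by at most $\lambda$ hyperplanes. Each vertex belongs to at most $2^p$ polytopes. A barycentric subdivision has one simplex for each complete flag of faces, and a simple polytope has $p!$ flags per vertex. This proves the count in this case.

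In general, translate the hyperplanes by small generic amounts, for the analysis only. Every open polytope persists and has the same separating hyperplanes. Its new normal fan refines the old one, because the constraints tight at a new vertex were all tight at a nearby old vertex. Its number of complete flags therefore does not decrease, and the previous count applies.

Taking $\lambda=m$ bounds the total size. Enumerating the faces and flags takes polynomial time for fixed $p$. ∎

### 7.3 Proof of Theorem 2

*Step 1: the priorities.* Fix the input. Let $\mathcal I$ consist of the active sets of all possible cells, together with all sets $\{i:\ell(w,z_i)=1,\ \ell(w',z_i)=0\}$. Each such set is determined by the sign vectors of at most $p+1$ points, so $|\mathcal I|\le N^{O(1)}$.

Write $I(q)=\{i\in I:U_i\le q\}$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-p-1}$,

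$$\big||I(q)|-q|I|\big|\le\sqrt{q|I|B}+B\tag{11}$$

for all $I\in\mathcal I$ and all the rates $q_t$ and $q_{t,j}$. Because of the parallel exhaustive search, the complementary event contributes $O(1)$ to the expected time.

Assume (11) from now on. It holds uniformly over cells, so it applies to cells constructed from the priorities. It implies $|I(q)|\le2q|I|+2B$.

*Step 2: sizes of the lists.* Let $I$ be the active set of a level-$t$ cell, $t\ge1$. By construction, $I(q_t)$ is empty. If $q_t=1$, then $I$ is empty. Otherwise (11) gives $q_t|I|\le3B\le\Lambda$. In both cases $|I|\le n_t$, and this bound is trivial for the roots.

Consequently, each subdivision uses at most $3\Lambda r$ hyperplanes. At stage $t$, a cell $\sigma$ of level $j<t$ satisfies

$$|S(\sigma)|\le\min\big\{n_j,\ 3\Lambda(n_j/n_t)^2\big\}.\tag{12}$$

*Step 3: correctness.* The increment in (3) estimates $L(w_{\sigma'})-L(w_\sigma)$. This quantity is the difference of the sizes of two sets in $\mathcal I$, both contained in the active set of $\sigma$. The estimate is exact if $q_{t,j}=1$. Otherwise, by (11), its error is at most

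$$2\sqrt{\frac{n_jB}{q_{t,j}}}+\frac{2B}{q_{t,j}}\le2n_t\Big(\sqrt{\frac B\Lambda}+\frac B\Lambda\Big)\le\frac{n_t}J.$$

Summing along a path gives $|\hat L(\sigma)-L(w_\sigma)|\le n_t$ at stage $t$.

The minimizers of $L$ form an open cone, since correct classification is a strict inequality. Hence some root contains a minimizer. If a cell contains a minimizer, then so does one of its children.

A level-$t$ cell containing a minimizer has $L(w_\sigma)\le L^*+n_t$, and so $\hat L(\sigma)\le L^*+2n_t$. All estimates are at least $L^*-n_t$, so this cell survives pruning. It also follows that every surviving level-$t$ cell satisfies

$$L(w_\sigma)\le L^*+6n_t.\tag{13}$$

At stage $J$ all sampling rates equal one, and the new cells have no active samples. The returned point is therefore an exact minimizer.

*Step 4: cells that meet a ball.* Let $\mathcal B$ be a ball of $H$-radius $k$. By Lemma 2, every cell has $O(\Lambda^pr^p)$ children.

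We claim that if $n_j\ge k$, then only $O(\Lambda^pr^{p/2})$ children of a level-$(j-1)$ cell meet $\mathcal B$. Take two points of $\mathcal B$ that lie in children of this cell. Their $H$-distance is at most $2n_j$. By (11), they are separated by at most $4q_jn_j+4B\le5\Lambda$ of the subdividing hyperplanes. The claim follows from Lemma 2 with $m=3\Lambda r$ and $\lambda=5\Lambda$.

Let $\nu$ be the number of indices $1\le i\le j$ with $n_i<k$. Then $r^\nu\le\max\{1,rk/n_j\}$. Multiplying the branching bounds, the number of level-$j$ cells that meet $\mathcal B$ is at most

$$2^{p+1}(C_p\Lambda^p)^j\Big(\frac N{n_j}\Big)^{p/2}\max\Big\{1,\frac{rk}{n_j}\Big\}^{p/2}.\tag{14}$$

*Step 5: expected time.* At the start of stage $t$, every current cell contains a $6n_{t-1}$-minimizer. This follows from (13) for $t\ge2$ and is trivial for $t=1$.

Apply Theorem 1 with $\delta=1$, and note that $n_{t-1}\ge1$. These approximate minimizers are covered by $M_t$ balls of radius

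$$k_t=\kappa n_{t-1}^2=\kappa r^2n_t^2,\qquad\text{where }\kappa=O(\log^7N)\text{ and }\mathbb EM_t\le2.$$

The variable $M_t$ depends only on the data.

At stage $t$, the roots take time $O(N)$. Processing a current cell $\sigma$ and its children takes time $(\Lambda r)^{O(1)}(1+|S(\sigma)|)$. We bound the total for one ball and one level $j<t$ by multiplying (12) and (14), leaving aside the factor $2^{p+1}(C_p\Lambda^p)^j$.

If $rk_t\le n_j$, the product is at most

$$(N/n_j)^{p/2}\,n_j\le N^{p/2}.$$

If $rk_t>n_j$, it is at most

$$\Big(\frac{N\kappa r^3n_t^2}{n_j^2}\Big)^{p/2}3\Lambda\Big(\frac{n_j}{n_t}\Big)^2\le3\Lambda(\kappa r^3)^{p/2}N^{p/2}.$$

Both inequalities use $p\ge2$. Summing over balls, levels and stages, the expected time is at most

$$J^2\,(C_p\Lambda^p)^J(\kappa\Lambda r)^{O(1)}N^{p/2}.$$

Here $\Lambda$ and $\kappa$ are polylogarithmic in $N$, and $J\le1+\log N/\log r$. The choice of $r$ gives the stated bound. ∎

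### 7.4 Proof of Theorem 3

Take $V=C_p\log N$ with $C_p$ large. The procedure below always runs in time $O(N^{2p+1})$, so the complement of $\mathcal T$ contributes $O(1)$ to the expected time. We analyze the procedure on $\mathcal T$.

*Estimating the minimum on a cube.* Let $Q$ be a closed dyadic cube of side $h\ge1/N$. By (1) and Assumption 2, the function $L-NR$ has oscillation $O(V\sqrt{Nh})$ on $Q$. By Taylor's theorem, $NR$ is within $O(Nh^s)$ of a polynomial of degree less than $s$ on $Q$.

Interpolate $L$ on an equispaced grid of $s^p$ points in $Q$, using degree less than $s$ in each variable. This interpolation reproduces the Taylor polynomial, and its operator norm depends only on $p$ and $s$. Minimize the interpolant over $Q$ to additive accuracy one, by bisection and a decision procedure for the reals [Renegar, 1992]. The degree and dimension are fixed, so the whole computation takes time $O(N)$. It produces a number $\mu_Q$ with

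$$\Big|\mu_Q-\min_QL\Big|\le\gamma_h:=C'\big(Nh^s+V\sqrt{Nh}\big),$$

where $C'$ depends only on $p$, $s$ and the given bounds.

*The search.* Start from the unit cube. At side length $h$, keep the cubes whose $\mu_Q$ is within $2\gamma_h$ of the smallest, and split each into $2^p$ cubes. A cube containing a minimizer is always kept, and every kept cube contains a $4\gamma_h$-minimizer.

Stop splitting when $h\in[1/N,2/N)$. A sample whose loss is not constant on a final cube has different losses at two of its corners. By (1), each final cube has $O(V)$ such samples. Find them in one pass, enumerate their arrangement in the cube, and return the best point over all final cubes.

*Counting cubes.* Put $h_0=N^{-1/(2s-1)}$. The levels with $h\ge h_0$ contain $O(h_0^{-p})$ cubes in total.

For $h<h_0$ we have $\gamma_h=O(V\sqrt{Nh})$. By Theorem 1, the $4\gamma_h$-minimizers are covered by $M_h$ balls of $H$-radius $O(V^7Nh)$, with $\mathbb EM_h\le2$. Since $d\le2H+CV$, Assumption 2 shows that each ball has Euclidean diameter $O(V^7h)$. Hence $O(M_hV^{7p})$ cubes are kept at this level.

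Each cube costs $O(N)$, so the expected time is $O(Nh_0^{-p})+\tilde O(N)$. This proves the first claim.

For the second claim, run the procedure with $s=2$, so that $h_0=N^{-1/3}$. For $h\ge h_0$ we have $\gamma_h=O(VNh^2)$. By (1), a $4\gamma_h$-minimizer at distance $x$ from $u^*$ satisfies

$$c_3Nx^2\le4\gamma_h+O\big(\sqrt{VNx}+V\big).$$

Thus $x=O(\sqrt V\,h)$. These levels therefore also keep only polylogarithmically many cubes, and the expected time is $\tilde O(N)$. ∎

### 7.5 Proof of Theorem 4

(a) Let $P$ be uniform on the $n$ given samples, and draw $N=C_pn^2$ points from $P$. The standard VC bound gives $\mathbb E\sup_w|R_N(w)-R(w)|\le C\sqrt{(p+1)/N}$ [Boucheron et al., 2005]. For large $C_p$, we have $N^{-1/2}\le1/(4n)$, and the supremum is at most $1/(4n)$ with probability at least $11/12$.

With probability at least $2/3$, the output of the assumed algorithm therefore satisfies $R(w)\le\min R+3/(4n)$. All values of $R$ are multiples of $1/n$, so $w$ is an exact minimizer.

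(b) Let $W\ge1$ bound the absolute values of the coordinates of $x_1,\dots,x_n$, and put $\eta=1/(2(p+1)!\,W^p)$. For each coordinate vector $e$, form the instance with the $2n$ labeled points $(x_i+\eta e,+1)$ and $(x_i-\eta e,-1)$. We claim that the input is degenerate exactly when one of these $p$ instances admits a classifier with at most $n-p-1$ mistakes.

Suppose $p+1$ of the points lie on a hyperplane. Choose $e$ transverse to it, and orient its affine function to increase along $e$. This classifier makes no mistake on those $p+1$ pairs and at most one mistake on each other pair.

Conversely, a classifier with at most $n-p-1$ mistakes is correct on both points of at least $p+1$ pairs. For these pairs, its hyperplane contains points $x_i+t_ie$ with $|t_i|<\eta$. The determinant with rows $(x_i+t_ie,1)$ is then zero. It differs from the integer determinant with rows $(x_i,1)$ by at most $(p+1)!\,W^p\eta<1$. The integer determinant is therefore zero as well.

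Apply part (a) to each of the $p$ instances, and count the mistakes of each returned classifier. This test never accepts a nondegenerate input, and it accepts a degenerate one with probability at least $2/3$. ∎
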